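# Dimension-Free Accuracy of Stochastic Gradient MCMC via Momentum-Dependent Subsampling of Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Wang, Zha and Tao bounded the mean square error (MSE) of underdamped Langevin sampling with non-uniformly subsampled gradients by three terms: a mixing term, a term proportional to the trace of the gradient covariance, and a bias term $O(h^2)$ in the step size $h$. We construct a subsampling rule, with two single-datum gradients per step on average, for which the trace term disappears and the bias is exponentially small in $h^{-2}$. Our bound has universal constants. It holds for weakly convex potentials under a log-Sobolev inequality and does not require a Lipschitz gradient.

Suppose the stochastic gradients have norm at most $G$ and second moment matrix at most $s^2I$. For a convex loss with a standard Gaussian prior, root mean square error $\varepsilon$ then costs $\widetilde O((1+s^2+G)/\varepsilon^2)$ gradient evaluations. Existing high-accuracy samplers have $G^2$ in place of $s^2+G$, which can be larger by a factor as large as the dimension. We also prove that no sampler can avoid either $s^2$ or $G$.

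## 1 Introduction

We wish to estimate averages under a density proportional to $e^{-V}$ on $\mathbb R^d$, where
$$V(\theta)=\frac\alpha2|\theta|^2+f(\theta),\qquad f=\sum_{i=1}^nV_i,\qquad \alpha>0 .$$
When $n$ is large, stochastic gradient MCMC (SG-MCMC) replaces $\nabla f$ by $g_I=n\nabla V_I$ for a random index $I$.

Li, Wang, Zha and Tao [1] proposed letting the law of $I$ depend on the state of the chain, in a method called EWSG. Their main theorem concerns the average $\widehat\phi_K$ of a test function over $K$ Euler–Maruyama steps of underdamped Langevin dynamics. With $T=Kh$ and $\bar\phi$ the true average, it states that
$$\mathbb E(\widehat\phi_K-\bar\phi)^2\le \frac{C_1}{T}+C_2\frac hT\cdot\frac1K\sum_{k<K}\mathbb E\operatorname{Tr}\operatorname{cov}(g_{I_k}\mid\mathcal F_k)+C_3h^2. \tag{1}$$
The constants depend on assumed bounds for twelve moments along the chain and for the derivatives of the solution of a Poisson equation.

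The last term of (1) leads to a cost of order $\varepsilon^{-3}$. The middle term charges for the gradient noise in all $d$ directions at once. We remove both costs. The following table shows the number of queries sufficient for MSE $\varepsilon^2$ when $f$ is convex and $\alpha=1$, with logarithms omitted.

| Result | Queries |
|---|---|
| Bound (1) | $\varepsilon^{-3}+\operatorname{Tr}(\operatorname{cov})\,\varepsilon^{-2}$, with unspecified constants |
| Ye et al. [2] | $\varepsilon^{-5/2}$, with constants depending on $d$ |
| Gopi et al. [3], independent runs, value queries | $(1+G^2)\,\varepsilon^{-2}$ |
| Chen et al. [4], independent runs | $(\kappa\sqrt d+\sigma^2)\,\varepsilon^{-2}$ |
| **This paper** | $(1+s^2+G)\,\varepsilon^{-2}$ |

Here $\kappa$ is the condition number and $\sigma$ is the sub-exponential scale of the norm of the gradient noise. Up to constants, both $\sigma^2$ and $G^2$ dominate the trace of the covariance. In contrast, $s^2$ is an operator norm, and it can be as small as $G^2/d$.

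Our sampler is not EWSG. Both the weights and the integrator change, and Proposition 1 shows that the integrator has to change. Our hypotheses concern the model instead of the chain, so they are not formally weaker than those of (1).

Throughout, $c$ and $C$ denote positive universal constants, $\mathsf N$ is the standard Gaussian law on $\mathbb R^d$, and $\nu(F)=\int F\,d\nu$.

## 2 Related Works

**Stochastic gradient MCMC methods.** Bounds of the form (1) go back to the Poisson equation method of [5], which was applied to stochastic gradients in [6, 7]. Recent analyses of the stochastic gradient UBU scheme give first-order bias with explicit dependence on the noise [8, 9]. For an overdamped scheme with noise correction, [2] proves an MSE of $O(1/T+h^4)$ for $C^8$ potentials. The idea of offsetting gradient noise by friction appears in [10, 11]. Our weights create this friction without estimating a covariance.

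**Variance reduction and high-accuracy sampling.** Control variates give second-order bias for small steps [8], but need passes through the whole data set. The samplers of [3, 4] combine the proximal sampler with rejection sampling and have polylogarithmic dependence on the accuracy of a single sample. Our gain over them is in the dependence on the noise. When $V$ is smooth and the noise is small compared with $\nabla f$, or when full passes are cheap, the bounds of [4] can be better than ours.

**Velocity jump methods.** The Bouncy Particle and Zig-Zag samplers allow exact subsampling [12, 13], and [14] studies the bias caused by violated rate bounds. Monmarché, Rousset and Zitt [15] construct exact jump processes that approximate Langevin dynamics; see also [16]. We take from this literature the Poisson clock and the principle of balancing each datum separately [15, eq. (2.8)]. Those methods design the jump. We keep the ordinary gradient kick and design only its probability.

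**Hypocoercivity.** Lu [17] proved sharp entropy decay for underdamped Langevin dynamics with a convex potential by pairing the momentum with a Brenier map. Space-time inequalities for this dynamics appear in [18, 19] for $L^2$ and in [20] for entropy. Lemma 8 adapts these ideas, with the variational step of [21] added to handle nonconvexity. We prove it in full because our process has jumps and does not preserve the target exactly.

## 3 Underdamped Langevin Dynamics and Assumptions

For a friction $\gamma>0$, the diffusion
$$d\theta=r\,dt,\qquad dr=-(\nabla V(\theta)+\gamma r)\,dt+\sqrt{2\gamma}\,dB$$
preserves $\Pi=\Pi^\theta\otimes\mathsf N$, where $\Pi^\theta\propto e^{-V}$. Dropping $f$ leaves the linear equation
$$d\theta=r\,dt,\qquad dr=-(\alpha\theta+\gamma r)\,dt+\sqrt{2\gamma}\,dB. \tag{2}$$
It has explicit Gaussian transitions and preserves $\Pi_0=\mathcal N(0,\alpha^{-1}I)\otimes\mathsf N$.

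**Assumption 1 (target).** The function $f$ is $C^1$. For some $\lambda>0$ and every weakly differentiable density $\nu$,
$$\mathrm{KL}(\nu\,|\,\Pi^\theta)\le\frac1{2\lambda}\int\Big|\nabla\log\frac{\nu}{\Pi^\theta}\Big|^2d\nu .$$
The friction is large enough that $\gamma^2\ge\lambda$ and $V+\gamma^2|\theta|^2/2$ is convex.

For convex $f$, this holds with $\lambda=\gamma^2=\alpha$.

**Assumption 2 (stochastic gradients).** The fields $g_1,\dots,g_n$ are continuous. There are $0<s\le G$ and $b\ge0$ such that, at every $\theta$,
$$|g_i|\le G,\qquad \frac1n\sum_ig_ig_i^{\mathsf T}\preceq s^2I,\qquad \Big|\frac1n\sum_ig_i-\nabla f\Big|\le b .$$

The usual choice $g_i=n\nabla V_i$ has $b=0$. Allowing $b>0$ covers, for example, clipped gradients.

## 4 Method

### 4.1 Motivation: A Barrier for the Euler–Maruyama Update

No choice of weights removes the $h^2$ term from (1) uniformly over test functions.

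**Proposition 1.** There is $c_\Pi>0$ with the following property. For each $h\le1$ there is a test function with $|\phi|\le|r^{(1)}|$ such that every sequence satisfying $\theta_{k+1}=\theta_k+hr_k$ has
$$|\widehat\phi_K-\bar\phi|\ge c_\Pi h-2/T .$$

We therefore follow (2) exactly and apply the kicks $r\mapsto r-hg_i(\theta)$ at Poisson times. The generator is then a sum over the data, and each datum can be corrected on its own.

### 4.2 Momentum-Weighted Stochastic Gradient

Put $x_i=h\langle r,g_i(\theta)\rangle$ and $a_i=h|g_i(\theta)|$. Suppose datum $i$ kicks at rate $w_{a_i}(x_i)/(nh)$. It acts on a Gaussian momentum distribution exactly as the force $-g_i/n$ does if
$$w_a(x+a^2)\,e^{-x-a^2/2}-w_a(x)+x=0 .$$
The following sum of exponential weights solves this equation up to an exponentially small error:
$$w_a(x)=\max(x,0)+\sum_{k\ge1}(|x|+ka^2)\,e^{-k|x|-k^2a^2/2},\qquad w_0(0)=1. \tag{3}$$
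We cap it by setting $\bar w_a=\min(w_a,2)$.

**The sampler.** The process $X_t=(\theta_t,r_t)$ follows (2) between the times of a Poisson process of rate $2/h$. At each such time it draws $i$ uniformly. With probability $\bar w_{a_i}(x_i)/2$ it replaces $r$ by $r-hg_i(\theta)$, and otherwise it leaves the state unchanged.

The odd part of (3) is $x/2$, so kicks that slow the particle are favored. For comparison, the EWSG weights with the hyperparameter recommended in [1] are proportional to $\exp(x_i/2+h|g_i|^2/(4\gamma))$, which has the same linear term.

### 4.3 Non-asymptotic Error Bound

Let $\rho_t$ be the law of $X_t$, and put
$$\widehat\phi_K=\frac1K\sum_{k=1}^K\phi(X_{kh}),\qquad \bar\phi=\Pi(\phi),\qquad T=Kh .$$
Call $\phi$ *admissible* if $\Pi(e^{y(\phi-\bar\phi)})\le e^{y^2/2}$ for all real $y$. Every measurable $\phi$ with $|\phi|\le1$ is admissible by Hoeffding's lemma. So is every $\sqrt\lambda$-Lipschitz function of $\theta$, by Herbst's argument.

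**Theorem 2 (main result).** Let Assumptions 1 and 2 hold, let $H_0=\mathrm{KL}(\rho_0\,|\,\Pi)<\infty$, and suppose
$$h\le\min\Big\{\frac1\gamma,\ \frac{\gamma}{144s^2},\ \frac1{4G}\Big\}. \tag{4}$$
Put $\delta=\big(b^2+G^2e^{-c/(hG)^2}\big)/\lambda$. Then for all $t\ge0$, all $K\ge1$ and all admissible $\phi$,
$$\mathrm{KL}(\rho_t\,|\,\Pi)\le Ce^{-c\lambda t/\gamma}H_0+C\delta, \tag{5}$$
$$\mathbb E(\widehat\phi_K-\bar\phi)^2\le C\,\frac{\gamma(1+H_0)}{\lambda T}+C\delta. \tag{6}$$

No warm start is needed, since (5) brings the entropy below one after a logarithmic burn-in when $\delta$ is small.

**Corollary 3.** Let Assumptions 1 and 2 hold with $b=0$, start from $\Pi_0$, and let $0<\varepsilon\le1$. Put
$$N_*=\frac{\gamma^2+s^2+\gamma G\sqrt{\log\big(2+G^2/(\lambda\varepsilon^2)\big)}}{\lambda}.$$
For a suitable $h$, the average taken after a burn-in has MSE at most $\varepsilon^2$ for every admissible $\phi$. The expected number of gradient evaluations, including the burn-in, is at most
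$$CN_*\big(\varepsilon^{-2}+\log(2+s^2/\lambda)\big).$$
A single sample with KL error at most $\varepsilon^2$ costs at most $CN_*\log\big((2+s^2/\lambda)/\varepsilon\big)$ evaluations in expectation.

For convex $V$ we may take $\gamma=\sqrt\lambda$, which gives $N_*=\widetilde O(1+s^2/\lambda+G/\sqrt\lambda)$. The next theorem shows that the terms in $s$ and $G$ are both necessary.

By a *sampler with budget $Q$* we mean any randomized procedure that evaluates $g_i(\theta)$ at adaptively chosen pairs $(i,\theta)$, at most $Q$ times in expectation on every instance, and returns a probability measure $\widehat\rho$. An example is the empirical measure of an SG-MCMC run with any subsampling rule. The sampler knows $d,n,s,G$, but not the test function.

**Theorem 4.** Let $\alpha=\lambda=1$, $b=0$ and $1\le s\le G$, and fix a sampler with budget $Q$. Each of the following holds for some instance with linear $V_i$ satisfying Assumption 2, and some $1$-Lipschitz $\phi(\theta)$.

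1. If $Q\ge1$, then $\mathbb E(\widehat\rho(\phi)-\bar\phi)^2\ge s^2/(64Q)$.
2. If $Q\le G/6$, then $|\mathbb E\widehat\rho(\phi)-\bar\phi|\ge1/6$.

**Remark (reading the bound).** The first term of (6) contains no gradient noise. The noise enters only through (4) and $\delta$. For the middle term of (1) to be comparable to the first, $1/h$ must be of the order of the trace. In (4), $1/h$ need only be of the order of $s^2$ and $G$ when $\gamma$ is fixed.

**Remark (what is optimal).** For convex $f$ with $\alpha=1$ and a fixed small accuracy, the complexity is $\widetilde\Theta(s^2+G)$. The term $s^2/\varepsilon^2$ is optimal for all small $\varepsilon$. Hence, when $s^2\ge G$, Corollary 3 is minimax optimal up to logarithms in $s$ and $\varepsilon$ jointly. When $G\gg s^2$, we do not prove that $G$ must be multiplied by $\varepsilon^{-2}$.

### 4.4 Practical Implementation

One step, from $X_{kh}$ to $X_{(k+1)h}$, is as follows.

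1. Draw a Poisson(2) number of independent uniform times in the step.
2. Move between consecutive times with the Gaussian transition of (2).
3. At each drawn time, pick $i$ uniformly, evaluate $g_i(\theta)$, and apply the kick with probability $\bar w_{a_i}(x_i)/2$.

A step uses two gradients on average, as EWSG does with its default index chain length. No full pass through the data is made.

Our complexity statements count gradient evaluations. The weight is a fixed function of two scalars, so it can be tabulated, and it need not be exact. Suppose $\bar w$ is replaced by a continuous $\tilde w$ with $\max(0,\bar w-\eta)\le\tilde w\le\bar w$, where $\eta\le1$. This adds at most $\eta/h$ to (7) and $s\eta$ to (8) below. Theorem 2 then holds with $\delta+\gamma\eta/(\lambda h)$ in place of $\delta$.

## 5 Examples

We evaluate the bound on two models used in [1]. We report no numerical experiments.

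### 5.1 Gaussian Example

Let $V=\frac12\sum_i|\theta-c_i|^2$ with independent standard Gaussian $c_i\in\mathbb R^d$. Then $\alpha=\lambda=n$ and $g_i=-nc_i$. With high probability,
$$s^2/\lambda=\Big\|\sum_ic_ic_i^{\mathsf T}\Big\|=O(n+d),\qquad G^2/\lambda=O\big(n(d+\log n)\big).$$
So $N_*=\widetilde O(n+d)$, whereas the trace of the covariance divided by $\lambda$ is of order $nd$.

### 5.2 Bayesian Logistic Regression

Take features with $|z_i|\le1$ and the prior $\mathcal N(0,\alpha^{-1}I)$. We may use $\lambda=\alpha$, $G=n$ and $s^2=n\|\sum_iz_iz_i^{\mathsf T}\|$. If the features are well spread, meaning $\|\sum_iz_iz_i^{\mathsf T}\|=O(n/d)$, then
$$N_*=\widetilde O\Big(1+\frac{n^2}{\alpha d}+\frac n{\sqrt\alpha}\Big).$$
For $n\ge\sqrt\alpha$, this improves on $G^2/\lambda=n^2/\alpha$ by the factor $\min(d,n/\sqrt\alpha)$, up to logarithms.

## Appendix A. Proof of Proposition 1

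Choose $\beta\in(0,1]$ so small that $F(\theta)=\cos(\beta\theta^{(1)})$ has $\Pi(F)\ge1/2$. Let $\phi=(F(\theta+hr)-F(\theta))/h$, so that $|\phi|\le|r^{(1)}|$. The time average telescopes, giving $|\widehat\phi_K|\le2/T$. On the other hand,
$$|\bar\phi|=\Pi(F)\,\frac{1-e^{-\beta^2h^2/2}}h\ge\frac{\beta^2h}8. \qquad\blacksquare$$

## Appendix B. Proof of Theorem 2

Write $e_h=e^{-c/(hG)^2}$ and $t_*=\gamma/\lambda$. We split $H(t)=\mathrm{KL}(\rho_t\,|\,\Pi)$ as $H=H_\theta+H_r$, where
$$H_\theta(t)=\mathrm{KL}(\operatorname{Law}\theta_t\,|\,\Pi^\theta),\qquad H_r(t)=\mathbb E\,\mathrm{KL}(\operatorname{Law}(r_t\mid\theta_t)\,|\,\mathsf N).$$
We first show that the kicks produce entropy at a rate $O(hs^2H_r)$, up to a small error, and that friction absorbs this. We then bound time integrals of $H_\theta$ by those of $H_r$.

We use the convexity, joint weak lower semicontinuity and data processing property of KL, along with the following standard facts.

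* **(F1)** $\nu(F)\le\mathrm{KL}(\nu\,|\,\mu)+\log\mu(e^F)$.
* **(F2)** If $\mathrm{KL}(\nu\,|\,\mathsf N)=E$, there is a coupling $r=\xi+z$ with $r\sim\nu$, $\xi\sim\mathsf N$ and $\mathbb E|z|^2\le2E$ [22].
* **(F3)** Running $dr=-\gamma r\,dt+\sqrt{2\gamma}\,dB$ for time $\tau$ multiplies $\mathrm{KL}(\cdot\,|\,\mathsf N)$ by at most $e^{-2\gamma\tau}$. This is Gross's log-Sobolev inequality.
* **(F4)** For densities $\varrho,\nu$ with finite second moments, the $W_2$-optimal map $\mathcal T$ from $\varrho$ to $\nu$ is the gradient of a convex function (Brenier). The absolutely continuous part $\nabla\mathcal T$ of its derivative satisfies $\varrho=\nu(\mathcal T)\det\nabla\mathcal T$, $\varrho$-a.e. [23].
* **(F5)** Suppose a weakly continuous curve of probability densities solves $\partial_t\varrho+\operatorname{div}(\varrho u)=0$ on a compact time interval, with $u\in C^1$ and $\iint|u|\varrho<\infty$. Then $\dot Y=u(t,Y)$ with $Y_0\sim\varrho_0$ almost surely has a solution on the whole interval, and $Y_t\sim\varrho_t$ [24, Proposition 8.1.8].

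### B.1 The weights

**Lemma 5.** For $0<a\le1/4$, the function $w_a$ is nonnegative and $6$-Lipschitz, and $|w_a(0)-1|\le2a$. Moreover, for a standard normal variable $U$ and all $x$,
$$|\mathbb Ew_a(aU)-1|+\big|w_a(x+a^2)e^{-x-a^2/2}-w_a(x)+x\big|\le Ca^{-1}e^{-2\pi^2/a^2}.$$

**Proof.** Nonnegativity is clear from (3). Let $p$ be the standard normal density, $q(u)=up(u)=-p'(u)$, and $F(u)=w_a(au)p(u)$. By (3),
$$F(u)=a\sum_{k\ge0}q(u+ka)\quad(u\ge0),\qquad F(u)=-a\sum_{k\ge1}q(u-ka)\quad(u\le0).$$
Poisson summation gives
$$\vartheta(u):=a\sum_{k\in\mathbb Z}p(u+ka)=1+2\sum_{m\ge1}e^{-2\pi^2m^2/a^2}\cos(2\pi mu/a).$$
Integrating $F$ term by term gives $\mathbb Ew_a(aU)=\vartheta(0)$, which bounds the first term.

The expression $F(u+a)-F(u)+aq(u)$ vanishes for $u\ge0$ and for $u\le-a$, by telescoping. For $-a<u<0$ it equals $a\sum_{k\in\mathbb Z}q(u+ka)=-\vartheta'(u)$. Dividing by $p(u)$, which is at least $p(1/4)$ on that interval, bounds the second term.

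A Riemann sum differs from its integral by at most the mesh times the total variation. On $[0,\infty)$, the function $q$ has integral $p(0)$ and variation $2p(1)$. Hence $|w_a(0)-1|\le2a$.

Finally, fix $x>0$, and put $z(y)=xy+a^2y^2/2$ and $j(y)=(ye^{-z(y)})'$. Then $w_a'(x)=\sum_{k\ge0}j(k)$ and $\int_0^\infty j=0$. Since $yz''\le z'$ and $yz'\le2z$,
$$|w_a'(x)|\le\int_0^\infty|j'|\,dy\le\int_0^\infty(3+2z)z'e^{-z}\,dy=5 .$$
The identity $w_a(-x)=w_a(x)-x$ gives the Lipschitz constant $6$ on the negative half-line. $\blacksquare$

In particular $|w_a(x)-1|\le2a+6|x|$, so the acceptance probabilities are continuous in $(\theta,r)$, even where $g_i=0$.

### B.2 The effect of the kicks

The jump part of the generator is
$$\mathcal BF=\frac1{nh}\sum_i\bar w_{a_i}(x_i)\,[F(\theta,r-hg_i)-F(\theta,r)].$$
Define
$$R=\frac1{nh}\sum_i\Big[\bar w_{a_i}(x_i+a_i^2)e^{-x_i-a_i^2/2}-\bar w_{a_i}(x_i)\Big],\qquad \hat g=\frac1n\sum_i\bar w_{a_i}(x_i)\,g_i .$$
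A change of variables gives $\Pi_0(\mathcal BF)=\Pi_0(RF)$ for bounded $F$. By Lemma 5, $R$ is continuous and grows at most linearly.

**Lemma 6.** Fix $\theta$, and let $r$ have a law $\nu$ with $E=\mathrm{KL}(\nu\,|\,\mathsf N)<\infty$. Then
$$\nu\big(R+\langle r,\nabla f\rangle\big)\le72hs^2E+b\sqrt{2E}+ChG^2e_h, \tag{7}$$
$$|\nu(\hat g)-\nabla f|\le6hs^2\sqrt{2E}+b+CGe_h. \tag{8}$$

**Proof.** Write $r=\xi+z$ as in (F2), and let $\bar g=\frac1n\sum_ig_i$. Indices with $g_i=0$ contribute nothing. The operator norm enters through
$$\frac1n\sum_i\mathbb E\langle z,hg_i\rangle^2\le2h^2s^2E. \tag{9}$$

We have $w_a(x)\le3/2+6|x|$, and $(y-1/4)_+\le y^2\mathbf 1_{y>1/4}$ for $y\ge0$. Therefore
$$(w_{a_i}(x_i)-2)_+\le\big(6|\langle\xi,hg_i\rangle|-\tfrac14\big)_++36\langle z,hg_i\rangle^2. \tag{10}$$
The first term on the right has expectation at most $Ca_i^2e^{-c/a_i^2}\le Ch^2G^2e_h$.

Next use $\bar w\le w$ in the first term of $R$, and $\bar w=w-(w-2)_+$ in the second. Lemma 5 gives
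$$R+\langle r,\bar g\rangle\le ChG^2e_h+\frac1{nh}\sum_i(w_{a_i}(x_i)-2)_+ .$$
Take expectations and apply (9) and (10). Replacing $\bar g$ by $\nabla f$ costs at most $b|\mathbb Er|\le b\sqrt{2E}$. This proves (7).

Lemma 5, together with (10) for $z=0$, gives $|\mathbb E\bar w_{a_i}(\langle\xi,hg_i\rangle)-1|\le Ce_h$. Since $\bar w_a$ is $6$-Lipschitz, the numbers $d_i=\nu(\bar w_{a_i}(x_i))-1$ satisfy
$$|d_i|\le6\,\mathbb E|\langle z,hg_i\rangle|+Ce_h .$$
By Cauchy–Schwarz against a unit vector,
$$\Big|\frac1n\sum_id_ig_i\Big|\le s\Big(\frac1n\sum_id_i^2\Big)^{1/2}.$$
Now (9) and $s\le G$ give (8). $\blacksquare$

### B.3 Entropy dissipation

**Lemma 7.** For $0\le t\le t'$,
$$H(t')+\gamma\int_t^{t'}H_r\le H(t)+C\delta\,\frac{t'-t}{t_*}. \tag{11}$$

**Proof.** By the Markov property it suffices to take $t=0$. The function $f$ is Lipschitz by Assumption 2. So $H_0<\infty$ implies that $\rho_0$ has finite second moment and $\mathrm{KL}(\rho_0\,|\,\Pi_0)<\infty$.

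To avoid regularity questions, we approximate the process by a splitting scheme with step $\tau=t'/m<h/2$. Each step has three stages, and we follow $\mathrm{KL}(\cdot\,|\,\Pi_0)$ through them.

1. Run $\dot\theta=r$, $\dot r=-\alpha\theta$ for time $\tau$. This bijection preserves $\Pi_0$, so the entropy is unchanged.
2. Apply the Markov kernel $J=I+\tau\mathcal B$. Since $\Pi_0J=(1+\tau R)\Pi_0$, data processing gives
$$\mathrm{KL}(\rho J\,|\,\Pi_0)=\mathrm{KL}(\rho J\,|\,\Pi_0J)+\rho J\big(\log(1+\tau R)\big)\le\mathrm{KL}(\rho\,|\,\Pi_0)+\tau\,\rho J(R).$$
3. Run the momentum process of (F3) for time $\tau$, with $\theta$ fixed. The entropy falls by at least $e^{2\gamma\tau}-1\ge2\gamma\tau$ times the value of $H_r$ for the resulting law.

As $m\to\infty$, the laws at all three stages near a time $y$ converge weakly to $\rho_y$. Indeed, outside an event of probability $O(\tau)$, we can couple the proposals to occur in exactly those steps that contain a Poisson time, with the same indices, acceptance variables and Brownian path. Between proposals, the scheme is a convergent splitting of the linear equation (2). Each acceptance decision is almost surely locally constant in the state, by continuity. The kicks are bounded, so second moments are bounded uniformly in $m$.

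Sum over the steps and let $m\to\infty$. The $R$ terms converge because $R$ is continuous with linear growth. Lower semicontinuity and Fatou's lemma give
$$\mathrm{KL}(\rho_{t'}\,|\,\Pi_0)+2\gamma\int_0^{t'}H_r\le\mathrm{KL}(\rho_0\,|\,\Pi_0)+\int_0^{t'}\rho_y(R)\,dy .$$
Now $H(y)=\mathrm{KL}(\rho_y\,|\,\Pi_0)+\rho_y(f)+\text{const}$, and $\frac d{dy}\rho_y(f)=\rho_y(\langle r,\nabla f\rangle)$. Hence
$$H(t')+2\gamma\int_0^{t'}H_r\le H(0)+\int_0^{t'}\rho_y\big(R+\langle r,\nabla f\rangle\big)\,dy<\infty .$$

Apply (7) conditionally on $\theta$. We have $72hs^2\le\gamma/2$, $b\sqrt{2E}\le\gamma E/2+b^2/\gamma$ and $h\le1/\gamma$. The last integrand is therefore at most $\gamma H_r+C\delta/t_*$, which proves (11). $\blacksquare$

### B.4 From momentum to position

**Lemma 8.** Suppose in addition that $\rho_0$ has moments of all orders. Let $t_1=7\pi/\sqrt\lambda$ and $\chi(t)=\sin^2(\sqrt\lambda\,t/7)$. Then
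$$\int_0^{t_1}\chi H_\theta\le\frac{C\gamma^2}\lambda\int_0^{t_1}H_r+Ct_1\delta. \tag{12}$$

**Proof.** All moments of $X_t$ are bounded on $[0,t_1]$. Put $F_t=-\alpha\theta_t-\gamma r_t-\hat g(X_t)$, so that $r_t-\int_0^tF$ is a martingale. By (F2), (8) and (4),
$$\mathcal E(t)^2:=\mathbb E\big|\mathbb E[F_t+\nabla V(\theta_t)\mid\theta_t]\big|^2\le C\gamma^2H_r(t)+C\lambda\delta. \tag{13}$$

*Step 1: smoothing.* Let $y_t=\theta_t+\beta Z$, where $\beta>0$ and $Z\sim\mathsf N$ is independent of the process. Let $\varrho_t>0$ be the density of $y_t$. Let $u(t,y)$ and $\Theta(t,y)$ be the conditional mean and covariance of $r_t$ given $y_t=y$.

If $k$ is the density of $\beta Z$, then $\varrho_t(y)=\mathbb Ek(y-\theta_t)$ and $\varrho_tu=\mathbb E[r_tk(y-\theta_t)]$. Both are $C^1$ in $(t,y)$. Differentiating them gives
$$\partial_t\varrho+\operatorname{div}(\varrho u)=0,\qquad A:=\partial_tu+(u\cdot\nabla)u=-\nabla V+e-\frac{\operatorname{div}(\varrho\Theta)}\varrho,$$
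where $e(t,y)=\mathbb E[F_t\mid y_t=y]+\nabla V(y)$.

Since $\nabla f$ is bounded and continuous, $\|e\|_{L^2(\varrho_t)}\le\mathcal E(t)+o(1)$ as $\beta\to0$, with the error bounded uniformly in $t$. Differentiating the Gaussian kernel also gives
$$\frac{\operatorname{div}(\varrho\Theta)}{\varrho}=-\frac1\beta\,\mathbb E\big[(r_t-u)(r_t-u)^{\mathsf T}Z\mid y_t=y\big].$$
So for fixed $\beta$, the fields $u$, $\Theta$ and $A$ are bounded in $L^2(\varrho_t)$ uniformly in $t$. By (F5), there is a process $Y_t\sim\varrho_t$ with $\dot Y_t=u(t,Y_t)$ and $\ddot Y_t=A(t,Y_t)$.

*Step 2: a variational functional.* Write $\mathcal H(\nu)=\mathrm{KL}(\nu\,|\,\Pi^\theta)$, and define the continuous function
$$D(t)=\min_\nu\Big\{\frac12W_2^2(\varrho_t,\nu)+\frac{\mathcal H(\nu)}{2\gamma^2}\Big\}.$$
The minimum is attained, because both terms are lower semicontinuous and $\mathcal H$ has weakly compact sublevel sets. Also $\mathcal H(\varrho_t)<\infty$, since $\varrho_t$ is bounded and has finite second moment.

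Fix $t$ and a minimizer $\nu$. Let $\mathcal T$ be the optimal map from $\varrho_t$ to $\nu$, and put
$$W=W_2(\varrho_t,\nu),\qquad \Delta=\mathcal H(\varrho_t)-\mathcal H(\nu).$$
Comparison with the competitor $\varrho_t$ gives $\gamma^2W^2\le\Delta$.

Perturb $\nu$ by the maps $\mathrm{id}+\tau\zeta$, with $\zeta$ a smooth compactly supported vector field. Minimality gives
$$\Big|\int(\langle\nabla V,\zeta\rangle-\operatorname{div}\zeta)\,d\nu\Big|\le2\gamma^2W\|\zeta\|_{L^2(\nu)} .$$
By the Riesz representation theorem, $\nu$ is weakly differentiable and its relative Fisher information is at most $4\gamma^4W^2$. Assumption 1 then gives $\mathcal H(\nu)\le2\gamma^2\Delta/\lambda$. Since $\gamma^2\ge\lambda$,
$$\mathcal H(\varrho_t)\le\frac{3\gamma^2}\lambda\Delta,\qquad D(t)\le\frac{\mathcal H(\varrho_t)}{2\gamma^2}\le\frac{3}{2\lambda}\Delta. \tag{14}$$

By (F4), $\Delta=\int[V(y)-V(\mathcal T)+\log\det\nabla\mathcal T]\varrho_t$. Weak convexity gives
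$$V(y)-V(\mathcal T)\le\langle\nabla V(y),y-\mathcal T\rangle+\tfrac12\gamma^2|y-\mathcal T|^2 .$$
Together with $\gamma^2W^2\le\Delta$, this yields
$$\frac\Delta2\le\int\big[\langle\nabla V,y-\mathcal T\rangle+\log\det\nabla\mathcal T\big]\varrho_t. \tag{15}$$

*Step 3: the acceleration.* The distributional derivative of $\mathcal T$ is a positive semidefinite matrix measure, and it dominates $\nabla\mathcal T\,dy$. Since $\Theta\succeq0$, integration by parts gives
$$-\int\langle y-\mathcal T,\operatorname{div}(\varrho_t\Theta)\rangle\le\int\operatorname{Tr}\big(\Theta(I-\nabla\mathcal T)\big)\varrho_t. \tag{16}$$
To justify this, insert a smooth cutoff and let it increase to $1$. The term containing its gradient tends to zero, because $y-\mathcal T$ and $\Theta$ lie in $L^2(\varrho_t)$.

Let $\mu$ be any law with mean $u$ and covariance $\Theta$, and let $M\succ0$. The inequality $\mathrm{KL}(\mu\,|\,\mathcal N(u,M^{-1}))\ge0$ rearranges to
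$$|u|^2+\operatorname{Tr}(\Theta(I-M))+\log\det M\le2\,\mathrm{KL}(\mu\,|\,\mathsf N).$$
Apply this with $\mu=\operatorname{Law}(r_t\mid y_t=y)$ and $M=\nabla\mathcal T(y)$. This $\mu$ is a mixture of the laws of $r_t$ given $\theta_t$. By convexity, the right side therefore integrates to at most $2H_r(t)$.

Combining with (15) and (16), with all norms in $L^2(\varrho_t)$,
$$\int\big[|u|^2+\langle y-\mathcal T,A\rangle\big]\varrho_t\le2H_r-\frac\Delta2+W\|e\|\le2H_r+\frac{\|e\|^2}{\gamma^2}-\frac\Delta4. \tag{17}$$

*Step 4: integration in time.* At times $t\pm\tau$, use the competitor $\nu$ and the coupling $(Y_{t\pm\tau},\mathcal T(Y_t))$. This gives
$$D(t+\tau)+D(t-\tau)-2D(t)\le\mathbb E\langle Y_t-\mathcal T(Y_t),\,Y_{t+\tau}+Y_{t-\tau}-2Y_t\rangle+\frac12\sum_\pm\mathbb E|Y_{t\pm\tau}-Y_t|^2 .$$
Divide by $\tau^2$ and let $\tau\to0$. The difference quotients of $Y$ converge to $\dot Y$ and $\ddot Y$ in $L^2(dt\otimes\mathbb P)$, locally in time, and $W$ is bounded in $t$. By (17) and (14), in the sense of distributions on $(0,t_1)$,
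$$D''+\frac\lambda{12}D+\frac{\lambda}{24\gamma^2}\mathcal H(\varrho_t)\le2H_r+\frac{\|e\|^2}{\gamma^2}.$$

We may test this against $\chi$, since $\chi$ and $\chi'$ vanish at both endpoints. We have $\chi''\ge-\frac{4\lambda}{49}\chi\ge-\frac\lambda{12}\chi$ and $D\ge0$, so the first two terms together contribute a nonnegative amount. Thus
$$\int_0^{t_1}\chi\,\mathcal H(\varrho_t)\,dt\le\frac{24}\lambda\int_0^{t_1}\big(2\gamma^2H_r+\|e\|^2\big)\,dt .$$
Let $\beta\to0$. Lower semicontinuity, Fatou's lemma and (13) give (12). $\blacksquare$

### B.5 Proof of (5)

Assume first that $\rho_0$ has all moments. Note that $t_1\le22t_*$ and $\int_0^{t_1}\chi=t_1/2$. By (11), $H(t_1)\le H(t)+C\delta$ for $t\le t_1$. Using (12), then $\gamma^2\ge\lambda$, and then (11) again,
$$\frac{t_1}2H(t_1)\le\int_0^{t_1}\chi H+Ct_1\delta\le Ct_*\gamma\int_0^{t_1}H_r+Ct_1\delta\le Ct_*\big(H(0)-H(t_1)\big)+C't_1\delta,$$
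where $C'$ is also universal. So with $\ell=t_1/(2Ct_*)$, which is bounded by a universal constant,
$$(1+\ell)H(t_1)\le H(0)+2C'\ell\delta .$$
Iterating gives $H(jt_1)\le(1+\ell)^{-j}H_0+2C'\delta$. Inequality (11) covers the intermediate times, and (5) follows.

For general $\rho_0$, condition it on a ball and let the radius tend to infinity. The initial entropies converge to $H_0$, and the laws at time $t$ converge in total variation. Lower semicontinuity gives (5). $\blacksquare$

### B.6 Proof of (6)

We may assume $\bar\phi=0$. By (F1) and admissibility, $|\nu(\phi)|\le\sqrt{2\,\mathrm{KL}(\nu\,|\,\Pi)}$ for every $\nu$ of finite entropy.

Since $h\le t_*$, (5) provides an integer $m$ with $mh\le Ct_*$ such that the transition kernel $P$ over time $mh$ satisfies
$$\mathrm{KL}(\nu P^j\,|\,\Pi)\le4^{-j}\,\mathrm{KL}(\nu\,|\,\Pi)+C\delta\qquad(j\ge0).$$
Take $\nu=\Pi(\cdot\mid S)$ for a set $S$ of positive measure. For a universal constant $C_0$,
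$$|\Pi(P^j\phi\mid S)|\le2^{-j}\sqrt{2\log(1/\Pi(S))}+C_0\sqrt\delta .$$

Let $\zeta_j=2^j(|P^j\phi|-C_0\sqrt\delta)_+$. Applying the last bound to the sets $S=\{\pm P^j\phi>C_0\sqrt\delta+2^{-j}y\}$ gives $\Pi(\zeta_j>y)\le2e^{-y^2/2}$. Hence $\Pi(e^{\zeta_j^2/4})\le3$, and (F1) gives $\rho_t(\zeta_j^2)\le4(H(t)+\log3)$. With (5), this yields
$$\sup_{t\ge0}\|P^j\phi\|_{L^2(\rho_t)}\le b_j:=C\big(2^{-j}\sqrt{1+H_0}+\sqrt\delta\big).$$

Split $\{1,\dots,K\}$ into residue classes modulo $m$. Let $Z_1,\dots,Z_N$ be the states in one nonempty class; they form a Markov chain with kernel $P$. Let $\mathbb E_l$ denote conditional expectation given $Z_1,\dots,Z_l$, with $\mathbb E_l=0$ for $l\le0$. With $L=\lceil\sqrt N\rceil$,
$$\phi(Z_k)=\sum_{j=0}^{L-1}(\mathbb E_{k-j}-\mathbb E_{k-j-1})\phi(Z_k)+\mathbb E_{k-L}\phi(Z_k).$$
For fixed $j$, the differences are orthogonal in $k$ and have $L^2$ norm at most $b_j$. The last term has norm at most $b_L$. Therefore
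$$\Big\|\sum_{k=1}^N\phi(Z_k)\Big\|_{L^2}\le\sqrt N\sum_{j<L}b_j+Nb_L\le C\sqrt{N(1+H_0)}+CN\sqrt\delta .$$

Sum over the classes. By Cauchy–Schwarz, the square roots of their sizes add up to at most $\sqrt{mK}$. Hence
$$\|\widehat\phi_K\|_{L^2}\le C\sqrt{(1+H_0)\,m/K}+C\sqrt\delta .$$
Since $m/K\le Ct_*/T$, this proves (6). $\blacksquare$

## Appendix C. Proof of Corollary 3

Take $h=t_*/(C_1N_*)$ with $C_1$ a large universal constant. Then (4) holds, and the terms $C\delta$ in (5) and (6) are at most $\varepsilon^2/2$. A time interval of length $t_*$ costs $2C_1N_*$ gradient evaluations in expectation.

Assumption 2 with $b=0$ gives $|\nabla f|\le s$. Assumption 1 then gives $\mathrm{KL}(\Pi_0\,|\,\Pi)\le s^2/(2\lambda)$. By (5), the entropy is at most $1$ after time $Ct_*\log(2+s^2/\lambda)$, and at most $\varepsilon^2$ after time $Ct_*\log((2+s^2/\lambda)/\varepsilon)$. For the MSE, apply (6) from the first of these times, with $T$ of order $t_*/\varepsilon^2$. $\blacksquare$

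## Appendix D. Proof of Theorem 4

Both families of instances are indexed by signs $\omega\in\{\pm1\}^n$, and each query reveals one sign. The targets are Gaussian with identity covariance, so $\lambda=1$.

**Part 1.** We use Le Cam's two-point method. Let $d=1$, $V_i=s\omega_i\theta/n$ and $\phi(\theta)=\theta$. Then $g_i=s\omega_i$ satisfies Assumption 2, and $\bar\phi=-\frac sn\sum_i\omega_i$.

Put $y=1/(4\sqrt Q)$. Let $\mathbb P_\pm$ be the law of the sampler's transcript when the signs are independent with mean $\pm y$. Each newly revealed sign contributes $y\log\frac{1+y}{1-y}\le4y^2$ to the relative entropy. By the chain rule,
$$\mathrm{KL}(\mathbb P_+\,|\,\mathbb P_-)\le4y^2Q=\tfrac14 .$$
By Pinsker's inequality, the two laws have a common part of mass at least $1/2$. Since $(v+sy)^2+(v-sy)^2\ge2s^2y^2$ for every real $v$,
$$\frac12\sum_\pm\mathbb E_\pm\big(\widehat\rho(\phi)\pm sy\big)^2\ge\frac{s^2y^2}2=\frac{s^2}{32Q}.$$
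Also $\mathbb E_\pm(\bar\phi\pm sy)^2\le s^2/n$. For large $n$, the triangle inequality shows that the MSE averaged over the two priors is at least $s^2/(64Q)$. Some $\omega$ therefore has at least this MSE.

**Part 2.** Let $d=n=\lceil G^2\rceil$ and $V_i=G\omega_i\theta^{(i)}/n$. Then $|g_i|=G$ and
$$\frac1n\sum_ig_ig_i^{\mathsf T}=\frac{G^2}nI\preceq s^2I .$$
The target is $\mathcal N(-G\omega/n,I)$. Consider the $1$-Lipschitz function
$$\phi_\omega(\theta)=-\frac1{\sqrt n}\sum_i\omega_i\sin\theta^{(i)} .$$
Since $G/n\le1$ and $n\le2G^2$,
$$\bar\phi_\omega=\sqrt n\,e^{-1/2}\sin(G/n)\ge\frac{e^{-1/2}\sin1}{\sqrt2}>\frac13 .$$

Choose $\omega$ uniformly at random. Given the transcript and the output, the unqueried signs are still uniform, so they contribute zero to the conditional mean of $\widehat\rho(\phi_\omega)$. Each queried sign contributes at most $n^{-1/2}$. The average of $\mathbb E\widehat\rho(\phi_\omega)$ over $\omega$ is thus at most $Q/\sqrt n\le1/6$. Some $\omega$ therefore satisfies $\bar\phi_\omega-\mathbb E\widehat\rho(\phi_\omega)\ge1/6$. $\blacksquare$
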